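# Unbiased rounding in multi-reinforcement learning automata: absolute expediency and a sharp learning-rate threshold for subset selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-reinforcement learning automaton III of Vafashoar and Meybodi searches for the best $w$ of $r$ actions while storing one energy level per action. It consists of an updating rule and a rounding rule, which turns the energies into a subset. This paper asks which rounding rules allow the updating rule to learn. A rule is called unbiased if it selects each action with probability equal to its energy. We show that every unbiased rule makes the automaton absolutely expedient, and we prove a converse for smooth one-to-one rules. If the reward probabilities satisfy $1>d_1>\dots>d_r>0$, every unbiased rule is also ε-optimal, with error probability $e^{-\Theta(1/\lambda)}$ at a small constant learning rate $\lambda$. In the same environments, with learning rates $(c/(c+k))^{\nu}$, $0<\nu\le1$, it finds the optimal subset with probability one if and only if $\nu=1$ and $c\,d_{w+1}\le1$. This extends the two-action threshold of Lamberton, Pagès and Tarrès to all $r$ and $w$. The original nearest-corner rule is biased, and it is not absolutely expedient for $r\ge3$ and small learning rates. On an open set of environments, with learning rate $1/(k+1)$, it converges to the optimal subset with probability zero, whereas every unbiased rule does so with probability one.

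**Keywords:** Learning automata, Optimal subset selection, Absolute expediency, Dependent rounding

## 1. Introduction

A learning automaton (LA) improves its choice of action by interacting with an unknown random environment [1]. One of the simplest models is the linear reward-inaction scheme $L_{RI}$, which stores only its action probabilities. It is absolutely expedient, meaning that its average reward increases in expectation at every step. Lakshmivarahan and Thathachar characterized the single-action schemes with this property [2]. Börgers et al. studied the property for general learning rules, and showed that it forces the expected motion to vanish when all actions are equally good [3].

Absolute expediency does not prevent convergence to a wrong action. Norman bounded the probability of this event for two actions and a constant learning rate [4]. Lamberton, Pagès and Tarrès considered two actions with reward probabilities $d_1>d_2>0$ and learning rates $(c/(c+k))^\nu$, $0<\nu\le1$. They proved that $L_{RI}$ finds the better action with probability one exactly when $\nu=1$ and $c\,d_2\le1$ [5, Corollary 2]. The corresponding convergence rates were obtained in [6]. Gadat et al. proved almost sure convergence with several actions for a modified scheme that contains penalties [7]. All of these works select one action per step.

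Many applications require a subset of actions. The automata of Zhang et al. [8] and the allocation rules of Anantharam et al. [9] select subsets by means of reward estimates. Uchiya et al. combined exponential weights with a rounding procedure that preserves selection probabilities [10]. Such procedures are well known in survey sampling [11,12] and in approximation algorithms [13].

Vafashoar and Meybodi proposed a reward-inaction scheme for subsets that needs no estimates, called multi-reinforcement LA III [14]. It draws the actions independently according to their energies, and then moves to a nearest subset of the required size. The authors left its absolute expediency unproved, and listed the design of an absolutely expedient multi-reinforcement LA as future work.

The rounding step appears in [14] as a detail of implementation. In this paper, we keep the updating rule of LA III and ask how learning depends on the rounding rule. The results are as follows.

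- Every unbiased rule gives absolute expediency, which settles the design problem of [14]. Among stationary rules with smooth one-to-one selection probabilities, no other rule does so at all small learning rates (Theorem 1).
- For distinct reward probabilities in $(0,1)$, every unbiased rule is ε-optimal, with bounds that do not depend on the rule (Theorem 2). For the learning rates of [5], we determine exactly which wrong subsets can be limits (Theorem 3).
- For $r\ge3$, the original rule is not absolutely expedient at small learning rates, and it can make the optimal subset repelling. For $r\ge2w+1$, it can make a wrong subset attracting (Theorem 4).

Theorems 2 and 3 face a difficulty that is absent with two actions. A good action outside the current subset loses energy to all members of that subset, at a rate that can be close to $d_1$. This suggests the condition $c\,d_1\le1$. Moreover, the rounding rule decides which actions are exchanged, so it may shelter a poor member by exchanging it with still poorer actions. Lemma 4 shows that neither effect can last under any unbiased rule. Consequently, the threshold depends on $d_{w+1}$ alone.

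## 2. Preliminaries

In this section, we describe the automaton, the rounding rules and the tools used in the analysis.

### 2.1. Multi-reinforcement learning automaton III

There are $r$ simple-actions. A super-action is a set of $w$ of them, where $1\le w<r$, and we put $n=r-w$. The state is an energy vector in
$$\Omega=\Big\{x\in(0,1)^r:\ \sum_i x_i=w\Big\}.$$
The initial state $x(1)\in\Omega$ is arbitrary; it is uniform in [14]. A super-action $C$ is identified with its indicator vector and is also called a corner. Its distance from $x$ is measured by
$$D_C=\sum_{i\in C}(1-x_i)=\sum_{l\notin C}x_l. \tag{1}$$

At step $k$, the LA selects a super-action $S$ with indicator vector $I$, and observes $\beta_i(k)\in\{0,1\}$ for $i\in S$. All variables $\beta_i(k)$ are independent, and $E\beta_i(k)=d_i$. Given a deterministic learning rate $\lambda_k\in(0,1)$, the new state is
$$x_i'=\begin{cases}x_i+\lambda_k\beta_i(1-x_i)& i\in S,\\ (1-\lambda_k\bar\beta)\,x_i& i\notin S,\end{cases}\qquad \bar\beta=\frac1{D_S}\sum_{j\in S}\beta_j(1-x_j). \tag{2}$$
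This is the updating rule in [14, Fig. 7]. We write $\Delta$ for the increment over one step. By Eq. (2), the state stays in $\Omega$, and for every corner $C$,
$$|\Delta x_i|\le\lambda_k,\quad x_i'\ge(1-\lambda_k)x_i,\quad 1-x_i'\ge(1-\lambda_k)(1-x_i),\quad |\Delta D_C|\le\lambda_kD_S\le\lambda_kw. \tag{3}$$
The mean of $\bar\beta$ for a given $S$ is $\bar d_S=\sum_{j\in S}d_j(1-x_j)/D_S$.

An environment is called *regular* if, after relabeling, $1>d_1>\dots>d_r>0$. In that case, $T=\{1,\dots,w\}$ denotes the optimal super-action and $\delta=\min_i(d_i-d_{i+1})$. Besides constant learning rates, we consider
$$\lambda_k=\Big(\frac{c}{c+k}\Big)^{\nu},\qquad c>0,\quad 0<\nu\le1. \tag{4}$$

### 2.2. Rounding rules

A *rounding rule* selects $S$ using the state, the past observations and its own independent random numbers. The symbols $E_k$ and $\Pr_k$ denote conditioning on everything that precedes the selection at step $k$. We put $\pi_i=\Pr_k\{i\in S\}$. A rule is *unbiased* if $\pi=x$ after every history. It is *stationary* if the distribution of $S$ depends only on $x$.

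Systematic sampling [11] is an unbiased rule that takes $O(r)$ operations, and Fig. 1 shows the resulting automaton. For $w=1$, every unbiased rule gives $L_{RI}$.

```
repeat for k = 1, 2, ...
  1. Draw U uniformly from [0,1).
  2. Put i in S if the interval [x_1+...+x_(i-1), x_1+...+x_i)
     contains one of the points U, U+1, ..., U+w-1.
  3. Perform S and observe its w reinforcement signals.
  4. Update x by Eq. (2).
```
Figure 1. LA III with an unbiased rounding rule.

The rule of [14] will be called the *nearest-corner rule*. It places each $i$ in a dummy set independently with probability $x_i$. It then removes or adds uniformly chosen actions until the set has size $w$.

### 2.3. Norms of behavior and martingale tools

The average reward is $M(k)=\sum_id_i\pi_i(k)$. The LA is *absolutely expedient* if $E_kM(k+1)>M(k)$ at every state, in every environment whose $d_i$ are not all equal. As usual for absorbing schemes, it is *ε-optimal* from a given initial state if $\Pr\{x(k)\to T\}$ tends to one as a constant learning rate tends to zero.

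Two standard results are used. The first is the Azuma–Hoeffding inequality [15]. A martingale that starts at zero and has increments bounded by $c_k$ leaves $[-1,1]$ with probability at most $2\exp(-1/(2\sum c_k^2))$.

The second is the Robbins–Siegmund theorem [16]. Let nonnegative adapted sequences satisfy
$$E_kU_{k+1}\le(1+A_k)U_k+B_k-Z_k. \tag{5}$$
Then, almost surely on $\{\sum A_k<\infty,\ \sum B_k<\infty\}$, the sequence $U_k$ has a finite limit and $\sum Z_k<\infty$.

Sometimes Eq. (5) is known only under a condition determined by the past, such as $D_C(k)\le1/2$. The conclusion then holds on the part of the above event where the condition is satisfied for all large $k$. To see this, stop at the first violation after step $k_0$ and take the union over $k_0$.

## 3. Absolute expediency

Eq. (2) moves the energy $\lambda_k\beta_i(1-x_i)x_j/D_S$ from each $j\notin S$ to each $i\in S$. Accordingly, define
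$$f_{ij}=E_k\Big[I_i(1-I_j)\frac{(1-x_i)x_j}{D_S}\Big].$$
For every rounding rule, $f_{ii}=0$ and
$$E_k\Delta x_i=\lambda_k\sum_j(d_if_{ij}-d_jf_{ji}),\qquad \sum_jf_{ij}=\pi_i(1-x_i),\qquad \sum_jf_{ji}=(1-\pi_i)x_i. \tag{6}$$
Hence the flow $f$ is balanced at every action exactly when $\pi=x$.

**Lemma 1.** For every unbiased rule,
$$E_k\Delta M=\frac{\lambda_k}{2}\sum_{i,j}f_{ij}(d_i-d_j)^2. \tag{7}$$
In a regular environment, this is at least $\lambda_k\delta^2V/2$, where $V=\sum_ix_i(1-x_i)$.

*Proof.* Here $M=\sum d_ix_i$, so Eq. (6) gives $E_k\Delta M=\lambda_k\sum f_{ij}d_i(d_i-d_j)$. Write
$$2d_i(d_i-d_j)=(d_i-d_j)^2+d_i^2-d_j^2.$$
The sum of $f_{ij}(d_i^2-d_j^2)$ vanishes because $f$ is balanced. The last claim follows from $\sum_{i\ne j}f_{ij}=V$. ∎

**Theorem 1.**

(i) Every unbiased rule makes the LA absolutely expedient, for all learning rates in $(0,1)$.

(ii) Let a stationary rule have a continuously differentiable map $x\mapsto\pi(x)$ on $\Omega$, with derivative $\pi'$. If the LA is absolutely expedient for arbitrarily small constant learning rates, then
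$$\pi'(x)\,(\pi(x)-x)=0\quad\text{for all }x\in\Omega. \tag{8}$$
If $\pi$ is also one-to-one, the rule is unbiased.

*Proof.* (i) Take any $S$ of positive probability. Then $f_{ij}>0$ for all $i\in S$ and $j\notin S$. If Eq. (7) vanishes, then $d_i=d_j$ for all these pairs, so $d$ is constant.

(ii) By Eq. (6), the vector $F(d)=E_k\Delta x/\lambda$ is linear in $d$ and independent of $\lambda$. Moreover, $F(\mathbf 1)=\pi(x)-x$. We have
$$E_k\Delta M=\lambda Q(d)+o(\lambda),\qquad Q(d)=\langle d,\pi'(x)F(d)\rangle.$$
Since $\sum\pi_i=w$, the range of $\pi'(x)$ is orthogonal to $\mathbf 1$. Therefore, for any vector $v$,
$$Q(\tfrac12\mathbf 1+tv)=\tfrac t2\,\langle v,\pi'(x)(\pi(x)-x)\rangle+O(t^2).$$
If Eq. (8) fails, then $Q(d)<0$ for some $d\in(0,1)^r$. By continuity, $d$ can be taken regular. The average reward then decreases in expectation at $x$ for all small $\lambda$, which proves Eq. (8).

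By Eq. (8), $\pi$ is constant along the local solution of $\dot x=\pi(x)-x$ through any point of $\Omega$. If $\pi$ is one-to-one, this solution is constant, so $\pi(x)=x$. ∎

*Remark.* Sampford's unbiased design [12] selects $S$ with probability proportional to $D_S\prod_{h\in S}x_h/(1-x_h)$. Its first factor cancels the denominator in Eq. (2). For $i\neq j$, the flow $f_{ij}$ is then proportional to $x_ix_j\sum_R\prod_{h\in R}x_h/(1-x_h)$, where $R$ ranges over the $(w-1)$-sets avoiding $i$ and $j$. Thus $f$ is symmetric for this design, and $E_k\Delta x_i=\lambda_k\sum_jf_{ij}(d_i-d_j)$.

## 4. Convergence analysis with unbiased rounding

Throughout this section, the environment is regular and $\sum\lambda_k=\infty$. The rule is unbiased unless stated otherwise. The constant $K$ and the constants implicit in $O(D)$ depend only on $d$ and $w$, and not on the rule.

### 4.1. Behavior near a corner

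**Lemma 2.** With probability one, $x(k)$ converges to a corner $C$, and this corner satisfies $\sum_k\lambda_kD_C(k)<\infty$.

*Proof.* Since $0\le M\le w$, Lemma 1 gives $E\sum\lambda_kV(k)<\infty$. By Eq. (6), $|E_k\Delta x_i|\le\lambda_kV(k)$. Hence $x_i(k)$ is the sum of an absolutely convergent series and an $L^1$-bounded martingale, and it converges. As $\sum\lambda_k=\infty$, the limit has $V=0$, so it is a corner $C$. Finally, $V\ge2D_C(1-D_C)\ge D_C$ when $D_C\le1/2$. ∎

For the rest of this subsection, fix a corner $C$ and write $D=D_C$. An unbiased rule satisfies $\Pr_k\{S\ne C\}\le D$. More generally, suppose that a rule satisfies $\Pr_k\{S\neq C\}\le2D$ and that $D\le1/2$. Then Eqs. (2) and (3) give
$$E_k\Delta x_l=\lambda_k\big[d_l\pi_l(1-x_l)-x_l(\bar d_C+O(D))\big]\ \ (l\notin C),\qquad E_k(\Delta D)^2\le3w^2\lambda_k^2D. \tag{9}$$
The next lemma is an exponential estimate of the kind used in [4,17].

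**Lemma 3.** Let $\sigma\in\{1,-1\}$, $0<g\le1$, $0<\varepsilon\le1/4$ and $\mu=g/(3w^2)$. Consider any rounding rule such that
$$\Pr\nolimits_k\{S\neq C\}\le2D\quad\text{and}\quad\sigma E_k\Delta D\le-g\lambda_kD\qquad\text{whenever }D\le2\varepsilon.$$
Then $\exp(\sigma\mu D/\lambda)$ satisfies the supermartingale inequality at every step with $D\le2\varepsilon$ and $\lambda_k\le\lambda$.

*Proof.* The variable $z=\sigma\mu\Delta D/\lambda$ has $|z|\le1$, so $e^z\le1+z+z^2$. By Eq. (9),
$$E_k(z+z^2)\le(\lambda_k/\lambda)\,D\,(3w^2\mu^2-g\mu)=0.\qquad∎$$

Let $j$ be the member of $C$ with the smallest reward probability, and put
$$\theta=d_j,\qquad a=1-x_j,\qquad \eta=1-a/D.$$
Thus $\eta$ is the share of $D$ that is due to the better members of $C$, and
$$\delta\eta\le\bar d_C-\theta\le\eta. \tag{10}$$
If $C\ne T$, let $i^*$ be the best action outside $C$ and put $b=x_{i^*}$. Note that $d_{i^*}\ge\theta+\delta$. Define the nonnegative functions
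$$G_C=\frac4\delta\sum_{l\notin C}\Big(1+\frac4\delta\Big)^{l}\ln\Big(1+\frac{x_l}{a}\Big),\qquad H_C=G_C-\ln b.$$

**Lemma 4.** If $D\le1/2$ and $\lambda_k\le1/2$, then
$$E_k\Delta G_C\le-\lambda_k\eta+K\Big(\lambda_kD+\frac{\lambda_k^2}{a}\Big). \tag{11}$$
If in addition $C\ne T$, then
$$E_k\Delta H_C\le-\delta\lambda_k+K\Big(\lambda_kD+\frac{\lambda_k^2}{a}+\frac{\lambda_k^2}{b}\Big). \tag{12}$$

*Proof.* The indices $l$ and $h$ range over the actions outside $C$.

*Step 1: mean motion.* By Eq. (9),
$$E_k\Delta x_l=\lambda_kx_l\,(d_l-\bar d_C+O(D)). \tag{13}$$
Let $s=|S\setminus C|=|C\setminus S|$. With the convention $0/0=0$, define
$$p_l=\frac1a\,E_k\Big[\frac{(1-I_j)I_l}{s}\Big],\qquad \hat d=\sum_lp_ld_l.$$
Since $\Pr_k\{j\notin S\}=a$, the $p_l$ sum to one. They describe which action replaces $j$.

If $S\ne C$, the weights $1-x_i$, $i\in S$, differ from the indicator of $S\setminus C$ by at most $2D$ in total, and $D_S\ge1/2$. Hence $\bar d_S=s^{-1}\sum_{l\in S\setminus C}d_l+O(D)$, and
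$$E_k\Delta a=\lambda_k(1-a)\big(E_k[(1-I_j)\bar d_S]-\theta a\big)=\lambda_ka\,(\hat d-\theta+O(D)). \tag{14}$$
For $y=a$ or $y=x_l$, we always have $|\Delta y|\le\lambda_k$. Outside an event of probability $y$, we have $|\Delta y|\le\lambda_ky$. Therefore
$$E_k(\Delta y/y)^2\le2\lambda_k^2/y. \tag{15}$$

*Step 2: constraints imposed by unbiasedness.* We have
$$x_l=\sum_{i\in C}E_k[(1-I_i)I_l/s].$$
The term $i=j$ equals $ap_l$, and every other term lies between $0$ and $1-x_i$. Consequently,
$$ap_l\le x_l\le ap_l+D\eta.$$
Put $q_l=x_l/(a+x_l)$. This quantity increases with $x_l$, and $a+D\eta=D$. It follows that
$$p_l\le\min(1,x_l/a)\le2q_l,\qquad q_l\le\frac{ap_l+D\eta}{D}\le p_l+\eta,\qquad\sum_lq_l\ge\frac{D}{a+D}\ge\frac12. \tag{16}$$

*Step 3: a single logarithm.* We use $\ln(1+z)\le z$, and $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. These give
$$\Delta\ln\Big(1+\frac{x_l}a\Big)=\Delta\ln(a+x_l)-\Delta\ln a\le q_l\Big(\frac{\Delta x_l}{x_l}-\frac{\Delta a}a\Big)+\Big(\frac{\Delta a}a\Big)^2.$$
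By Eqs. (13)–(15), the conditional mean of the right side is at most
$$\lambda_kW_l+O(\lambda_kD)+2\lambda_k^2/a,\qquad W_l=q_l\big[(d_l-\hat d)-(\bar d_C-\theta)\big].$$
Next,
$$d_l-\hat d=\sum_hp_h(d_l-d_h)\le\sum_{h>l}p_h-\delta\sum_{h<l}p_h.$$
Define $R_l=q_l(\eta+\sum_{h<l}p_h)$. For $h>l$, Eq. (16) gives $q_lp_h\le2q_h(p_l+\eta)\le2R_h$. Together with Eq. (10), this yields
$$W_l\le-\delta R_l+2\sum_{h>l}R_h. \tag{17}$$

*Step 4: summation.* The weights $\omega_l=(1+4/\delta)^l$ satisfy $\sum_{l<h}\omega_l\le\delta\omega_h/4$. By Eqs. (16) and (17),
$$\sum_l\omega_lW_l\le-\frac\delta2\sum_h\omega_hR_h\le-\frac{\delta\eta}2\sum_hq_h\le-\frac{\delta\eta}4.$$
This proves Eq. (11). Finally, Eqs. (10), (13) and (15) give
$$E_k\Delta(-\ln b)\le-\lambda_k(\delta-\eta)+O(\lambda_kD)+2\lambda_k^2/b.$$
Adding this inequality to Eq. (11) proves Eq. (12). ∎

The following lemma adapts the argument of [5, Proposition 4].

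**Lemma 5.** Suppose that $D(k_0)\le1/2$ and that $\Lambda=\sum_{k\ge k_0}\prod_{k_0\le t<k}(1-\theta\lambda_t)$ is finite. Then $\Pr_{k_0}\{x(k)\to C\}\ge e^{-\Lambda}$.

*Proof.* If $C$ is selected at steps $k_0,\dots,k-1$, then $D(k)$ equals
$$\hat D_k=\sum_{i\in C}(1-x_i(k_0))\prod_{k_0\le t<k}(1-\lambda_t\beta_i(t))\le\frac12.$$
The selection at step $k$ is independent of the signals at steps $k,k+1,\dots$. Given all signals, the probability that $C$ is selected forever is therefore at least
$$\prod_k(1-\hat D_k)\ge\exp\Big(-2\sum_k\hat D_k\Big).$$
We have $E_{k_0}\sum\hat D_k\le\Lambda/2$. Hence $\hat D_k\to0$ almost surely, and Jensen's inequality gives the bound. ∎

### 4.2. ε-optimality

Let $t_k=\lambda_1+\dots+\lambda_{k-1}$.

**Theorem 2.** Fix a regular environment, $w$, $x(1)\in\Omega$ and $\varepsilon\in(0,1/4]$. There are positive constants $t^*,\lambda^*,\kappa,\kappa'$ such that the following hold for every unbiased rule and every $\lambda\le\lambda^*$.

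(i) Let $\lambda_k\le\lambda$ for all $k$ and $\sum\lambda_k=\infty$. With probability at least $1-e^{-\kappa/\lambda}$, the state converges to $T$ and satisfies $D_T(k)\le2\varepsilon$ whenever $t_k\ge t^*$.

(ii) If $\lambda_k=\lambda$ for all $k$, then $\Pr\{x(k)\not\to T\}\ge e^{-\kappa'/\lambda}$.

*Proof.* (i) Summing Eq. (13) over $l\notin T$ gives, for $D_T\le1/2$,
$$E_k\Delta D_T\le-\lambda_kD_T\,(d_w-d_{w+1}-KD_T). \tag{18}$$
Decreasing $\varepsilon$ only strengthens the claim. Thus we may assume that $K\varepsilon\le\delta/4$ for the constants in Eqs. (12) and (18). We also take $\lambda^*\le\varepsilon/(4r)$.

Let $\rho=\min_i\min(x_i(1),1-x_i(1))$. By Eq. (3),
$$\min(x_i(k),1-x_i(k))\ge\rho e^{-2t_k}. \tag{19}$$
Hence there is a constant $L$ such that $H_C(k)\le L(1+t_k)$ for all $C\ne T$. Define
$$\tau_0=0,\qquad\tau_{m+1}=\tau_m+2+\frac2\delta\big(L(2+\tau_m)+3\big).$$
Block $m$ consists of the steps with $\tau_m\le t_k<\tau_{m+1}$. Its learning rates sum to at least $\tau_{m+1}-\tau_m-1$. Choose an integer $N>16r(w+1)/(\delta\varepsilon)^2$ and put $t^*=\tau_N$.

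Let $\mathcal A$ be the event that the martingale parts of $M$ and of all $H_C$, $C\neq T$, stay in $[-1,1]$ until the end of block $N-1$. During this period, Eq. (19) confines the state to a fixed compact convex subset of $\Omega$, on which these functions are Lipschitz. Their martingale increments are therefore bounded by a constant times $\lambda_k$. Since $\sum\lambda_k^2\le\lambda(t^*+1)$ over this period, the Azuma–Hoeffding inequality gives
$$\Pr(\mathcal A)\ge1-K_1e^{-\kappa_1/\lambda},$$
with constants that do not depend on the rule.

On $\mathcal A$, Lemma 1 bounds the sum of $\lambda_kV(k)$ over the first $N$ blocks by $2(w+1)/\delta^2$. By Eq. (3), $|V(k)-V(k')|\le r|t_k-t_{k'}|$. Suppose that a block contains a step with $V\ge\varepsilon$. Then it contains steps with $V\ge\varepsilon/2$ whose learning rates sum to at least $\varepsilon/(4r)$, so it contributes at least $\varepsilon^2/(8r)$. By the choice of $N$, there is a block $m<N$ in which $V<\varepsilon$ throughout.

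In this block, $\sum_i\min(x_i,1-x_i)\le2V<2\varepsilon$. Hence $C=\{i:x_i>1/2\}$ has $w$ elements and $D_C<\varepsilon$. The set $C$ is the same throughout the block, because $|\Delta x_i|<1/2$.

Suppose that $C\neq T$. For sufficiently small $\lambda^*$, Eqs. (12) and (19) give $E_k\Delta H_C\le-\delta\lambda_k/2$ in this block. At its end,
$$H_C\le L(2+\tau_m)+2-\frac\delta2(\tau_{m+1}-\tau_m-1)<0,$$
which is impossible. Thus, on $\mathcal A$, we have $D_T(k)\le\varepsilon$ at some step with $t_k<t^*$.

Starting from the first step with $D_T\le\varepsilon$, apply Lemma 3 with $\sigma=1$ and $g=\delta/2$, as permitted by Eq. (18). The probability that $D_T$ ever exceeds $2\varepsilon$ afterwards is at most $e^{-\mu\varepsilon/\lambda}$. If it does not, the limit in Lemma 2 must be $T$. Decreasing $\kappa$ and $\lambda^*$ absorbs the constant factors.

(ii) Fix $C\ne T$, and permute $d$ into an environment $d'$ whose optimal super-action is $C$. By part (i) for $d'$, there is a deterministic step $k_0=O(1/\lambda)$ such that $D_C(k_0)\le1/2$ with probability at least $1/2$ under $d'$.

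Every array of signals before step $k_0$ has probability at least $\min(d_r,1-d_1)^{rk_0}$ under $d$. Consequently, the same event has probability at least $e^{-O(1/\lambda)}$ under $d$. Lemma 5, with $\Lambda=1/(\theta\lambda)$, completes the proof. ∎

### 4.3. The threshold for convergence with probability one

To use Lemma 4 over an infinite horizon, we must show that $a$ and $b$ remain much larger than the learning rate. The following lemma does this, including at the critical value of $c$.

**Lemma 6.** Let $\lambda_k=c/(c+k)$ and $\gamma>0$. Let $y_k>0$ and $e_k\ge0$ be adapted, and let $\xi_k\in[0,1]$ and $J_k\in\{0,1\}$ be determined at step $k$. Suppose that, whenever $D_C(k)\le1/2$,
$$y_{k+1}\ge(1-\lambda_k\xi_k)y_k+\gamma\lambda_kJ_k,\qquad E_k\xi_k\le\frac1c+e_k,\qquad E_kJ_k\ge\gamma y_k.$$
Then $\sum\lambda_k^2/y_k<\infty$ almost surely on $\{x(k)\to C,\ \sum\lambda_ke_k<\infty\}$.

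*Proof.* Put $u_k=\lambda_k/y_k$. We have $\lambda_{k+1}=\lambda_k/(1+\lambda_k/c)$ and $y_{k+1}\ge(1-\lambda_k\xi_k)(1+\gamma u_kJ_k)y_k$. Hence
$$u_{k+1}\le\varphi_ku_k\Big(1-J_k\frac{\gamma u_k}{1+\gamma u_k}\Big),\qquad\varphi_k=\frac1{(1+\lambda_k/c)(1-\lambda_k\xi_k)}\ge\frac12.$$
For $\lambda_k\le1/2$, the inequality $(1-z)^{-1}\le1+z+2z^2$ on $[0,1/2]$ gives $E_k\varphi_k\le1+\lambda_ke_k+2\lambda_k^2$. Using $u_ky_k=\lambda_k$, we obtain
$$E_ku_{k+1}\le(1+\lambda_ke_k+2\lambda_k^2)u_k-\frac{\gamma^2\lambda_ku_k}{2(1+\gamma u_k)}.$$
By the Robbins–Siegmund theorem, $u_k$ is bounded and the last terms are summable on the stated event. Thus $\sum\lambda_ku_k<\infty$. ∎

**Theorem 3.** Consider a regular environment, any $x(1)\in\Omega$, any unbiased rule and the learning rates in Eq. (4). For every corner $C\neq T$,
$$\Pr\{x(k)\to C\}>0\quad\Longleftrightarrow\quad\nu<1\ \text{ or }\ c\min_{i\in C}d_i>1.$$
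In particular, $x(k)\to T$ with probability one if and only if $\nu=1$ and $c\,d_{w+1}\le1$. In that case, $k^{c(d_w-d_{w+1})}D_T(k)$ is almost surely bounded.

*Proof.* Fix $C\ne T$ and use the notation of Section 4.1. First suppose that $\nu=1$ and $c\theta\le1$, and put $\gamma=d_r^w/2$. On $\{x(k)\to C\}$, Lemma 2 gives $\sum\lambda_kD<\infty$. The following conclusions hold in turn, almost surely on this event.

1. Apply Lemma 6 with $y=a$, $\xi=I_j\beta_j$ and $e=0$. Let $J$ indicate that $j\notin S$ and all selected actions are rewarded. Then $E_k\xi\le\theta\le1/c$ and $E_kJ\ge d_r^wa$. Moreover, $J=1$ implies $\Delta a\ge\lambda_k/2$. Hence $\sum\lambda_k^2/a<\infty$.

2. Eq. (11) and the Robbins–Siegmund theorem give $\sum\lambda_k\eta<\infty$.

3. Apply Lemma 6 with $y=b$, $\xi=(1-I_{i^*})\bar\beta$, $J=I_{i^*}\beta_{i^*}$ and $e=\eta+D$. By Eq. (10), $E_k\xi\le\bar d_C+D\le1/c+e$. Moreover, $E_kJ\ge d_rb$, and $J=1$ implies $\Delta b\ge\lambda_k/2$. Hence $\sum\lambda_k^2/b<\infty$.

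4. Eq. (12) and the Robbins–Siegmund theorem give $\sum\lambda_k<\infty$.

The last conclusion is false, so $\Pr\{x(k)\to C\}=0$.

Conversely, suppose that $\nu<1$ or $c\theta>1$. Then the series $\Lambda$ in Lemma 5 converges. Take $d'$ as in the proof of Theorem 2(ii), and choose $k_1$ so that $\lambda_{k_1}$ is below the constant $\lambda^*$ for $d'$ and $\varepsilon=1/4$. With positive probability, all signals before step $k_1$ are zero, and the state is still $x(1)$.

Theorem 2(i), applied from step $k_1$, gives a deterministic $k_0$ such that $D_C(k_0)\le1/2$ has positive probability under $d'$. The two environments have the same null events up to step $k_0$, so this also holds under $d$. Lemma 5 gives $\Pr\{x(k)\to C\}>0$.

The largest value of $\min_{i\in C}d_i$ over $C\neq T$ is $d_{w+1}$. The criterion for convergence to $T$ therefore follows from Lemma 2.

For the rate, put
$$U_k=D_T(k)\Big/\prod_{t<k}\big(1-(d_w-d_{w+1})\lambda_t\big).$$
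By Eq. (18), $E_kU_{k+1}\le(1+2K\lambda_kD_T)U_k$ when $D_T\le1/2$ and $\lambda_k\le1/2$. Lemma 2 and the Robbins–Siegmund theorem show that $U_k$ is bounded. The product is at most a constant times $k^{-c(d_w-d_{w+1})}$. ∎

## 5. Convergence analysis with nearest-corner rounding

This section considers the original automaton of [14]. Its bias near a corner is measured by
$$\chi=\frac{n}{n+1}+\frac{w}{w+1}.$$
For $r\ge3$, we have $7/6\le\chi<2$.

**Lemma 7.** For the nearest-corner rule, $\pi_i\ge(w/r)x_i$ for every $i$. For every corner $C$ with $D=D_C\le1/2$, we have $\Pr_k\{S\ne C\}\le2D$ and
$$\pi_l=\frac{D}{n+1}+\frac{w\,x_l}{w+1}+O(D^2)\qquad(l\notin C), \tag{20}$$
$$E_k\Delta D=\lambda_k\Big[\frac{D}{n+1}\sum_{l\notin C}d_l+\frac{w}{w+1}\sum_{l\notin C}d_lx_l-D\bar d_C+O(D^2)\Big]. \tag{21}$$

*Proof.* A member of the dummy set is retained with probability at least $w/r$. The dummy set differs from $C$ with probability at most $2D$, and it differs in two or more places with probability $O(D^2)$.

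It equals $C\setminus\{i\}$ with probability $1-x_i+O(D^2)$, and $l$ is then added with probability $1/(n+1)$. It equals $C\cup\{l\}$ with probability $x_l+O(D^2)$, and $l$ is then retained with probability $w/(w+1)$. Summing these cases proves Eq. (20). Eq. (21) follows from Eq. (9). ∎

**Theorem 4.** The LA with the nearest-corner rule has the following properties.

(i) If $r\ge3$, there are a regular environment and a state at which $E_kM(k+1)<M(k)$ for all sufficiently small learning rates.

(ii) Let the environment be regular with $d_1<\chi d_r$, and let $x(1)\in\Omega$. There are $\varepsilon,\kappa>0$ such that, for every nonincreasing sequence of learning rates and every $N$,
$$\Pr\{D_C(k)\le\varepsilon\text{ for some corner }C\text{ and some }k\le N\}\le2\binom rw\sum_{k\le N}e^{-\kappa/\lambda_k}. \tag{22}$$
No learning rate in Eq. (4) gives convergence to $T$ with probability one. If $\nu=1$ and $c\,d_1\le1$, the probability of convergence to any corner is zero.

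(iii) Let the environment be regular and satisfy
$$\Big(\frac1{n+1}+\frac w{w+1}\Big)d_w+\frac1{n+1}\sum_{l\ge w+2}d_l<d_{w+1}. \tag{23}$$
Such environments exist whenever $r\ge2w+1$. Put $C=\{1,\dots,w-1,w+1\}$. There are $\varepsilon,\kappa>0$ such that $\Pr\{x(k)\to C\}\ge1-e^{-\kappa/\lambda}$ for every constant learning rate $\lambda$ and every $x(1)\in\Omega$ with $D_C(1)\le\varepsilon$.

*Proof.* (i) Fix a corner $C$. The function $P=\sum_{l\notin C}\pi_l$ is a polynomial on the hyperplane $\sum x_i=w$. By Eq. (20), $P-\chi D$ has no constant or linear term at $C$.

The direction $\pi-x$ has size $O(D)$, and the derivative of $D$ in this direction is $P-D$. The derivative of $P$ in this direction is therefore
$$\chi(\chi-1)D+O(D^2),$$
which is nonzero for small $D>0$. Thus Eq. (8) fails, and the proof of Theorem 1(ii) supplies the environment.

(ii) Put $g=(\chi d_r-d_1)/2$. By Eq. (21), there is an $\varepsilon\le1/4$ such that $E_k\Delta D_C\ge g\lambda_kD_C$ whenever $D_C\le2\varepsilon$, for every $C$. Decrease $\varepsilon$ so that $D_C(1)>2\varepsilon$ for all $C$.

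Suppose that $D_C(k)>2\varepsilon\ge D_C(k+1)$. Then $D_C(k+1)\ge2\varepsilon-w\lambda_k$. Apply Lemma 3 with $\sigma=-1$ and $\lambda=\lambda_k$. The probability that $D_C$ falls to $\varepsilon$ or below before it exceeds $2\varepsilon$ again is at most
$$e^{\mu w}e^{-\mu\varepsilon/\lambda_k}\le2e^{-\mu\varepsilon/\lambda_k}.$$
Summing over $k$ and $C$ proves Eq. (22) with $\kappa=\mu\varepsilon$.

For the rates in Eq. (4), the series in Eq. (22) converges. Choose $k_1$ so that the bound, summed from $k_1$ to infinity, is less than one. With positive probability, all signals before step $k_1$ are zero. Applying Eq. (22) from that step shows that, with positive probability, the state never comes within $\varepsilon$ of a corner.

Now let $\nu=1$ and $c\,d_1\le1$, and fix a corner $C$. Apply Lemma 6, which holds for any rounding rule, with $y=D$, $\xi=\bar\beta$ and $e=0$. Let $J$ indicate that some action outside $C$ is selected and rewarded. For $D\le1/2$, Eq. (2) and Lemma 7 give
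$$D'\ge(1-\lambda_k\bar\beta)D+\tfrac12\lambda_kJ,\qquad E_k\bar\beta\le d_1\le\frac1c,\qquad E_kJ\ge\frac{d_rw}{rn}D.$$
Hence $\sum\lambda_k^2/D<\infty$ almost surely on $\{x(k)\to C\}$. For $D\le2\varepsilon$ and $\lambda_k\le1/2$, Eq. (9) gives
$$E_k\Delta\ln(w/D)\le-g\lambda_k+3w^2\lambda_k^2/D.$$
Since $\ln(w/D)\ge0$, the Robbins–Siegmund theorem yields $\sum\lambda_k<\infty$ on $\{x(k)\to C\}$. This event therefore has probability zero.

(iii) If $r\ge2w+1$, then $n>w$, and the coefficient of $d_w$ in Eq. (23) is less than one. The inequality then holds when $d_{w+1}$ is close to $d_w$ and $d_{w+2},\dots,d_r$ are small.

Since $\bar d_C\ge d_{w+1}$, Eqs. (21) and (23) give $g,\varepsilon>0$ such that $E_k\Delta D\le-g\lambda D$ for $D\le2\varepsilon$. By Lemma 3, $D$ never exceeds $2\varepsilon$ with probability at least $1-e^{-\mu\varepsilon/\lambda}$. On this event, the Robbins–Siegmund theorem gives $\sum D(k)<\infty$, so $x(k)\to C$. ∎

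## 6. Case study: two selection problems

The statements in this section are direct consequences of the theorems; no simulation is involved.

First, let $r=10$, $w=4$ and $d=(0.80,0.77,0.74,\dots,0.53)$, with the uniform initial state. Here $d_5=0.68$ and $\chi=58/35$, so $d_1<\chi d_{10}$. Table 1 compares the rounding rules.

Table 1. Behavior of LA III on the first problem.

| Learning rate | Any unbiased rule | Nearest-corner rule |
|---|---|---|
| $1/(k+1)$ | converges to $T$ with probability one | converges to $T$ with probability zero |
| $c/(c+k)$ | converges to $T$ with probability one exactly when $c\le25/17$ | fails with positive probability for every $c$ |
| small constant $\lambda$ | with high probability, stays near $T$ after $O(1/\lambda)$ steps | with high probability, stays away from $T$ for $e^{\kappa/(2\lambda)}$ steps |

For $c=1.55$, exactly six actions satisfy $c\,d_i>1$. Every unbiased rule then has exactly $\binom64-1=14$ possible wrong limits.

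Second, let $r=5$, $w=2$ and $d=(0.95,0.90,0.85,0.04,0.02)$. The left side of Eq. (23) is $0.84$, so the condition holds. Fix an initial state in $\Omega$ sufficiently close to $\{1,3\}$, and let the constant learning rate tend to zero. With probability tending to one, the nearest-corner rule converges to $\{1,3\}$, whereas every unbiased rule converges to $\{1,2\}$.

## 7. Discussion

Eq. (20) explains both failures of the nearest-corner rule. Near a corner, the rule tries outside actions about $\chi$ times as often as their total energy prescribes. When all rewards are comparable, this excess pushes the state away from every corner. However, part of these trials is spread evenly over the outside actions. When $n>w$, a single good challenger can therefore be tried too rarely.

The ten test problems in [14, Table 2] all have $d_1>2d_r$, and they are started from the uniform state. The good results reported for them do not conflict with Theorem 4.

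Several questions are not settled here. Theorem 4(iii) disproves ε-optimality of the nearest-corner rule from some initial states, but not from the uniform state. In the environments of Theorem 4(ii), the final outcome at a constant learning rate is decided only after an exponentially long time, and we do not determine it. Theorems 2 and 3 assume distinct reward probabilities, and the constants in Theorem 2 are not optimized. Finally, the analysis concerns one LA in a stationary environment, and does not cover cellular learning automata.

## 8. Conclusion

This paper examined the role of rounding in multi-reinforcement LA III. With any unbiased rule, its updating rule is absolutely expedient. In regular environments it is also ε-optimal, and the learning rate $c/(c+k)$ finds the optimal subset with probability one exactly when $c\,d_{w+1}\le1$. In particular, systematic sampling with the rate $1/(k+1)$ succeeds in every regular environment, using $r$ stored numbers and $O(r)$ operations per step. The nearest-corner rule loses these guarantees, although it uses the same updating rule.
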